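# Additive Codes Attain Any Fixed Service Rate with Sublogarithmic Redundancy over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The systematic $q$-ary Hamming code stores $k$ objects with about $\log_q k$ redundant servers, but it serves an object at rate only $2+1/(q-1)$. This paper studies the least redundancy with which every object can be served at a fixed rate $\delta>2$. For $\mathbb F_q$-linear codes with any generator matrix, and for systematic additive codes, the answer is $\Theta(\log k)$, however large the alphabet. We show that non-systematic additive codes break this barrier. For $q=2^b$ and $k\ge e^q$, their least redundancy is $\Theta(\log_q k)$, the order of the Hamming code. It is within a factor $b^{o(1)}$ of $\log_q k$ whenever $2^b\le k$, and it is at most $(\log k)^{o(1)}$ whenever $2^b\ge k$. We also prove that an additive code over any alphabet needs redundancy at least $\frac12\log^*k-O(1)$. All implied constants depend only on $\delta$.

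**Index Terms.** Service rate region, additive codes, Hamming codes, non-systematic encoding, smooth codes, induced matchings.

## I. Introduction

Redundancy in a distributed storage system protects against failures, and it also offers several ways to read a popular object. The *service rate region (SRR)* measures this second benefit. It consists of the request rates that can be split among recovery sets without overloading a server [1], [2]. The subject has two main problems:

1. Find the SRR of a given storage scheme.
2. Find the fewest servers needed by a scheme whose SRR contains a given region.

Choudhary and Bhaintwal [3] studied the first problem for Hamming codes. They showed that the systematic $q$-ary Hamming code serves a single object at maximal rate $2+1/(q-1)$, independently of its length. This also follows from work of Ly and Soljanin [4], and further families are treated in [5], [6]. The formula exhibits a conflict. A larger alphabet lowers the redundancy, which is about $\log_q k$ for $k$ objects. It also lowers the service rate towards $2$, which one parity server already provides.

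We ask whether this conflict is unavoidable. This is the second problem for the simplex $\sum_i\lambda_i\le\delta$, with $\delta>2$ fixed and $k$ large. The Griesmer-type bounds of [7], [8] suit few objects and large demands, and they do not force the redundancy to grow with $k$. The minimum distance bound of [9], together with sphere packing, gives redundancy at least $\log_q k$.

A second question raised in [3] is what happens for non-systematic generator matrices. Di Giusto, Ravagnani and Soljanin [10] found non-systematic generator matrices of three-dimensional MDS codes that outperform the systematic ones. Their gain is a constant factor in the service rate.

We show that non-systematic encoding gives an unbounded gain in redundancy, provided that the code need only be linear over the prime field. Such codes are called *additive*. The service model is unchanged: a server stores as much data as one object, and a request places a full unit of load on every server it contacts. Our bounds on the least redundancy for a fixed rate $\delta>2$ are as follows.

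| Schemes | Range | Lower bound | Upper bound |
|---|---|---|---|
| $\mathbb F_q$-linear, any generator matrix | all $q$ | $\Omega(\log k)$ | $O(\log k)$ |
| systematic additive | all $q$ | $\Omega(\log k)$ | $O(\log k)$ |
| additive, $q=p^b$, $p$ prime | $k\ge e^q$ | $\Omega((\log k)/b)$ | $O((\log k)/b)$ |
| additive, $q=2^b$ | $q\le k$, $b\to\infty$ | $\log_q k$ | $b^{o(1)}\log_q k$ |
| additive, $q=2^b$ | $q\ge k$, $k\to\infty$ | $\frac12\log^*k-O(1)$ | $(\log k)^{o(1)}$ |

The constants depend only on $\delta$. The first two rows are elementary benchmarks, and the last three are the main results. In particular, linearity over $\mathbb F_q$ and systematic encoding must both be given up before a large alphabet reduces the order of the redundancy.

Related questions have been studied for PIR codes [11], whose recovery sets must be disjoint. Three such sets already cost redundancy $\Omega(\sqrt k)$ for binary linear codes [12]. PIR array codes [11], [13] also place several symbols on a server. There, however, a request asks for one symbol, whereas here a single recovery set must deliver an object as large as a whole server.

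Our construction combines three known tools:

- Random hashing, as in superimposed codes [14].
- Smooth codes [15], which were used for batch codes in [16].
- The delivery arrays of coded caching [17], [18]. The sublogarithmic bound uses an array adapted from the induced matchings of Alon, Moitra and Sudakov [19], which were brought to caching in [20].

The logarithmic lower bounds use repeated shortening, in the spirit of [21]. The $\log^*k$ bound also removes subspaces inside the servers.

The rest of the paper has three sections. Section II fixes the model and the tools. Section III proves the lower bounds and gives the constructions. Section IV lists the questions that remain open.

## II. Preliminaries

Let $\mathbb F$ be a finite field, let $b\ge1$, and put $q=|\mathbb F|^b$. We write $[n]=\{1,\dots,n\}$, and $e_i$ denotes a standard basis vector. The number $\log^*k$ counts how often $\log_2$ must be applied to $k$ to reach a value at most $1$. Throughout, $k\ge2$ and $\delta>2$.

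**Definition 1.** A *scheme over $\mathbb F^b$* is a matrix $G\in\mathbb F^{kb\times nb}$ of rank $kb$. The message $u=(u_1,\dots,u_k)$ consists of $k$ objects $u_i\in\mathbb F^b$. The word $uG$ is cut into $n$ blocks of $b$ symbols, and server $j$ stores block $j$. The *redundancy* is $r=n-k$. The scheme is *systematic* if each object is the content of some server, and *additive* if $\mathbb F$ is a prime field.

The usual $\mathbb F_q$-linear schemes are the case $\mathbb F=\mathbb F_q$, $b=1$.

Write $V=\mathbb F^{nb}=V_1\oplus\dots\oplus V_n$, with one summand for each server, and put $V_R=\bigoplus_{j\in R}V_j$. We view $G$ as the surjection $z\mapsto Gz$ from $V$ to $\mathbb F^{kb}$. Its kernel $D$ is the dual code, and $\dim D=rb$.

A set $R\subseteq[n]$ is a *recovery set* for object $i$ if the contents of its servers determine $u_i$. Equivalently, $U_i\subseteq G(V_R)$, where $U_i\subseteq\mathbb F^{kb}$ is the coordinate subspace of object $i$. Let $\mathcal R_i$ be the family of these sets.

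### A. Service Rate Region

**Definition 2** ([2])**.** The service rate region $\Lambda(G)$ consists of the vectors $(\lambda_1,\dots,\lambda_k)$ for which there are numbers $\lambda_{iR}\ge0$ with

$$
\sum_{R\in\mathcal R_i}\lambda_{iR}=\lambda_i\quad(i\in[k]),
\qquad
\sum_{i=1}^k\ \sum_{R\in\mathcal R_i:\,j\in R}\lambda_{iR}\le1\quad(j\in[n]).
$$

We say that $G$ *has service rate $\delta$* if $\Lambda(G)$ contains the simplex $\{\lambda\ge0:\sum_i\lambda_i\le\delta\}$. Let $r_{\mathbb F}(k,b,\delta)$ be the least redundancy of a scheme over $\mathbb F^b$ with $k$ objects and service rate $\delta$.

**Lemma 1.** *A scheme has service rate $\delta$ if and only if each object has a random recovery set that contains any given server with probability at most $1/\delta$.*

*Proof.* The region is convex and contains $0$. It therefore contains the simplex exactly when it contains every $\delta e_i$. Dividing an allocation for $\delta e_i$ by $\delta$ gives the stated distribution, and conversely. ∎

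The next lemma combines the distance bound of [9] with sphere packing.

**Lemma 2.** $r_{\mathbb F}(k,b,\delta)\ge\log_q k$.

*Proof.* Suppose two messages differ in object $i$, and let $T$ be the set of servers on which their encodings differ. Every recovery set of object $i$ meets $T$. Lemma 1 gives $1\le|T|/\delta$, so $|T|\ge3$. Hence $q^k(1+n(q-1))\le q^n$, and $q^r\ge k$. ∎

### B. Smooth Codes and Delivery Arrays

**Definition 3** (cf. [15])**.** A matrix $E\in\mathbb K^{\ell\times\sigma}$ over a field $\mathbb K$ is *$L$-smooth* if, for each $i\in[\sigma]$, there is a random tuple $(a_1,\dots,a_L)\in[\ell]^L$ such that:

1. Each entry of the tuple is uniformly distributed on $[\ell]$.
2. The vector $e_i$ always lies in the span of rows $a_1,\dots,a_L$ of $E$.

**Definition 4** (cf. [18])**.** A *delivery array* is an array $\Pi$ whose entries are labels or stars, with the following property. If two distinct cells $(a,c)$ and $(a',c')$ have the same label, then

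$$\Pi(a,c')=\Pi(a',c)=*.\tag{1}$$

Its *star density* is the largest fraction of stars in a column.

By (1), no label occurs twice in a row or in a column.

**Example 1.** The array

$$
\begin{pmatrix}*&1&2\\1&*&3\\2&3&*\end{pmatrix}
$$

has star density $1/3$. Given a $3\times3$ matrix $Y$, add the entries that share a label. This gives $Y_{12}+Y_{21}$, $Y_{13}+Y_{31}$ and $Y_{23}+Y_{32}$. These three sums and column $a$ of $Y$ determine row $a$ of $Y$.

## III. Redundancy Needed for a Given Service Rate

### A. Lower Bounds from the Dual Code

Fix a scheme with service rate $\delta$, and put $\kappa=1-2/\delta\in(0,1)$. For a subspace $W\subseteq V$, let $W|_A$ be its projection to $V_A$. Define $f(A)=\dim D|_A$, so that $f([n])=rb$. If $A'\subseteq A$ and a subspace $W\subseteq D$ vanishes on $A'$, then

$$f(A')\le f(A)-\dim W|_A.\tag{2}$$

A *block quotient* is the natural map $\pi:V\to\bigoplus_jV_j/N_j$ given by subspaces $N_j\subseteq V_j$. Projection to $V_A$ is an example. Put

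$$Z_i=G^{-1}(U_i),\qquad \rho_i(\pi)=\dim\pi(Z_i)-\dim\pi(D).$$

The spaces $Z_i$ contain $D$ and span $V$. Therefore

$$\sum_{i=1}^k\rho_i(\pi)\ge\dim\pi(V)-rb.\tag{3}$$

**Lemma 3.** *Let $\pi$ be a block quotient, let $i\in[k]$, and let $T\subseteq[n]$ be nonempty. There are a set $T'\subseteq T$ and a subspace $W\subseteq D$ that vanishes on $T'$ such that*

$$|T'|\ge\kappa^2|T|,\qquad \dim\pi(W)\ge\kappa\rho_i(\pi).$$

*Proof.* Put $\rho=\rho_i(\pi)$. We may assume that $\rho>0$. Let $\mathbf R$ be the random recovery set of Lemma 1. By averaging, some value $R$ of $\mathbf R$ satisfies $|T\setminus R|\ge(1-1/\delta)|T|$.

Choose a linear map $\xi:U_i\to V_R$ with $G\xi=\mathrm{id}$. Since $Z_i=\xi(U_i)+D$, the map $\pi\xi$ has rank at least $\rho$. Fix a basis of every $V_j/N_j$, so that each coordinate of $\pi(V)$ belongs to one server. There is a set $J$ of $\rho$ coordinates such that $\pi_J\xi$ has rank $\rho$, where $\pi_J$ is $\pi$ followed by projection to $J$.

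The expected fraction of $J$ belonging to servers in $\mathbf R$ is at most $1/\delta$. So is the expected fraction of $T\setminus R$ contained in $\mathbf R$. Hence, for some value $R'$, the sum of the two fractions is at most $2/\delta$.

Choose a linear map $\xi':U_i\to V_{R'}$ with $G\xi'=\mathrm{id}$. At most $2\rho/\delta$ coordinates of $\pi_J\xi'$ are nonzero, so

$$\operatorname{rank}\pi_J(\xi-\xi')\ge\rho-2\rho/\delta=\kappa\rho.$$

The space $W=(\xi-\xi')(U_i)$ lies in $D$ and vanishes on $T'=T\setminus(R\cup R')$. Finally, $|T'|\ge\kappa|T\setminus R|\ge\kappa^2|T|$. ∎

**Theorem 1.** *For each $\delta>2$ there are positive constants $c_1,c_2$, depending only on $\delta$, such that every scheme over $\mathbb F^b$ with service rate $\delta$ satisfies the following.*

1. $r\ge c_1(\ln k)/b$.
2. *If the scheme is systematic, then $r\ge c_1\ln k$.*
3. $r\ge\frac12\log^*k-c_2$.

*Proof.* Each part starts with $A=[n]$ and repeatedly shrinks $A$.

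*Part 1.* Suppose that $|A|>r$, and let $\pi$ be projection to $V_A$. By (3), some $\rho_i(\pi)$ is positive. Apply Lemma 3 with $T=A$, and replace $A$ by $T'$. By (2), the integer $f(A)$ decreases. After at most $rb$ steps we must therefore have $|A|\le r$, which gives

$$n\kappa^{2rb}\le r.$$

Thus $r\ge1$ and $\ln k\le rb\,(1+2\ln(1/\kappa))$.

*Part 2.* Suppose that $|A|\ge2r$, and let $\pi$ again be projection to $V_A$. If object $i$ is stored on server $j$, then $Z_i=V_j+D$. Hence $\rho_i(\pi)=0$ unless $j\in A$. The sum in (3) thus has at most $|A|$ nonzero terms, and it is at least $|A|b/2$. So some $\rho_i(\pi)$ is at least $b/2$.

The step of Part 1 now lowers $f(A)$ by at least $\kappa b/2$. It can be performed at most $2r/\kappa$ times, so $n\kappa^{4r/\kappa}<2r$. This gives

$$\ln k\le r\left(2+\frac4\kappa\ln\frac1\kappa\right).$$

*Part 3.* Suppose that $|A|\ge4r$, and put $\alpha=n/|A|$. We claim that some $A'\subseteq A$ satisfies

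$$f(A')\le f(A)-b/2,\qquad |A'|\ge\kappa^{6\alpha/\kappa}|A|.\tag{4}$$

Keep $A$ fixed. We maintain a nonempty set $T\subseteq A$ and a subspace $W\subseteq D$ that vanishes on $T$, starting from $T=A$ and $W=0$.

While $\dim W|_A<b/2$, let $\pi$ be the block quotient with $N_j=W|_{\{j\}}$ for $j\in A$ and $N_j=V_j$ otherwise. Each server of $A$ contributes more than $b/2$ dimensions to $\pi(V)$. By (3), some object satisfies

$$\rho_i(\pi)\ge\frac{|A|b/2-rb}{k}\ge\frac b{4\alpha}.$$

Lemma 3, applied to this object and to $T$, gives a set $T'$ and a subspace $W'$. The map $\pi$ factors through projection to $V_A$ and annihilates $W$. Consequently,

$$\dim(W+W')|_A\ge\dim W|_A+\dim\pi(W')\ge\dim W|_A+\frac{\kappa b}{4\alpha}.$$

Replace $(T,W)$ by $(T',W+W')$. After at most $\lceil2\alpha/\kappa\rceil\le3\alpha/\kappa$ steps we have $\dim W|_A\ge b/2$. By (2), the set $A'=T$ satisfies (4).

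Put $\Gamma=4\kappa^{-6/\kappa}$. Then (4) gives $n/|A'|\le\Gamma^\alpha$. Define $t_0=1$ and $t_{s+1}=\Gamma^{t_s}$. After $s$ applications of the claim we have $n/|A|\le t_s$. The claim can be applied at most $2r$ times, and it ceases to apply only when $|A|<4r$. Therefore

$$k<4r\,t_{2r}\le t_{2r}^2\le t_{2r+1}.$$

Since $\Gamma\ge4$, the numbers $y_s=2t_s\log_2\Gamma$ satisfy $y_{s+1}\le2^{y_s}$. It follows that $\log^*k\le2r+1+\log^*(2\log_2\Gamma)$. ∎

**Remark 1.** A single parity server gives service rate $2$ for every $k$. By Part 3, no larger fixed rate is possible with bounded redundancy for additive codes, even if the alphabet grows arbitrarily with $k$.

### B. A General Construction

The proof of Part 2 uses the fact that each object occupies one server. We therefore spread each object over a group of servers.

Random hashing needs about $\log k$ alternative parity checks, so that no two groups share too many of them. We make each check much smaller than a server, and a smooth code lets every object in a group draw on all the group's checks. A request then needs many small checks at once. The delivery array makes these checks involve nearly the same servers.

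**Theorem 2.** *Let $1\le\sigma\le\min\{b,k\}$, and let $\mathbb K$ be an extension of $\mathbb F$ of degree $\nu$. Suppose that there are*

1. *an $L$-smooth $\ell_1\times\sigma$ matrix over $\mathbb K$, and*
2. *an $\ell_2\times\sigma$ delivery array with at most $\gamma\ell_2$ labels and star density at most $1/(4\delta L)$.*

*Then*

$$r_{\mathbb F}(k,b,\delta)\le\frac{80\,\delta^2\nu\gamma L}{\sigma}\bigl(\ell_1+\ell_2+15L\ln k\bigr).\tag{5}$$

*If $\sigma=1$, a systematic scheme satisfies this bound.*

*Proof.* **Step 1: A common number of rows.** Let $\ell$ be the least multiple of $\ell_1$ with $\ell\ge\ell_2$. Then $\ell\le\ell_1+\ell_2$. Repeat every row of the smooth matrix $\ell/\ell_1$ times. The resulting $\ell\times\sigma$ matrix $E$ is $L$-smooth, since one may use a uniformly random copy of each chosen row.

Stack $\lceil\ell/\ell_2\rceil\le2\ell/\ell_2$ copies of the array, using disjoint sets of labels, and delete the surplus rows. This gives an $\ell\times\sigma$ delivery array $\Pi$ with star density at most $1/(2\delta L)$. Number its labels $1,\dots,S$. Some row has at least $\sigma/2$ labelled cells, and their labels are distinct. Hence

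$$\sigma/2\le S\le2\gamma\ell.$$

Set

$$h=\lceil2b/\sigma\rceil,\qquad B=\lceil4\delta L\rceil,\qquad w=\left\lceil\delta+\frac{6B\ln k}{\ell}\right\rceil.$$

**Step 2: Data servers.** Divide the objects as evenly as possible into $g=\lceil k/\sigma\rceil$ groups. The size $\sigma_y$ of group $y$ lies between $\sigma/2$ and $\sigma$. Indeed, either $k=\sigma$, or $g\ge2$ and $k/g\ge\sigma-(\sigma-1)/g\ge(\sigma+1)/2$.

Give group $y$ the data servers $(y,c)$ with $c\in[\sigma_y]$. Store symbol $\tau\in[b]$ of its $i$-th object on the server with $c\equiv i+\tau\pmod{\sigma_y}$. Every server receives exactly one symbol for each $\tau$. Thus the message fills exactly $k$ data servers.

Server $(y,c)$ holds at most $h$ symbols of the $i$-th object of its group. Pad them with zeros to a vector $X_y(i,c)\in\mathbb F^h$. For $i,c\in[\sigma]$ with $\max\{i,c\}>\sigma_y$, put $X_y(i,c)=0$. Define

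$$Y_y(a,c)=\sum_{i=1}^{\sigma}E_{ai}X_y(i,c)\in\mathbb K^h\qquad(a\in[\ell],\ c\in[\sigma]).\tag{6}$$

These vectors are not stored. Server $(y,c)$ determines $Y_y(a,c)$ for every $a$. If $c>\sigma_y$, these vectors are zero, and the nonexistent server $(y,c)$ is omitted from the sets below.

**Step 3: Parity servers.** For each round $t\in[w]$ and each label $s\in[S]$, take a function $\phi_{t,s}:[g]\to[B]$, to be chosen in Step 5. For $\beta\in[B]$, store

$$P(t,s,\beta)=\sum_{y:\,\phi_{t,s}(y)=\beta}\ \ \sum_{(a,c):\,\Pi(a,c)=s}Y_y(a,c).\tag{7}$$

This is an $\mathbb F$-linear function of the message, and it occupies $\nu h$ symbols of $\mathbb F$. Pack the $SB$ parities of each round into servers reserved for that round, padding with zeros. Since $h\le3b/\sigma$ and $SB\nu/\sigma\ge1$, one round needs

$$\left\lceil\frac{SB\nu h}{b}\right\rceil\le\frac{4SB\nu}{\sigma}\le\frac{40\,\delta\nu\gamma L\ell}{\sigma}$$

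servers. Here we used $B\le5\delta L$, which also gives $w\le2\delta(1+15L(\ln k)/\ell)$. The product of these two bounds is at most the right side of (5).

**Step 4: Recovery sets.** For a group $y$, a row $a$ and a round $t$, let $R(y,a,t)$ consist of:

- (i) all parity servers of round $t$;
- (ii) all data servers $(y',c)$, in every group, with $\Pi(a,c)=*$;
- (iii) all data servers $(y',c)$ with $y'\ne y$ such that $\Pi(a,c)$ is a label $s$ and $\phi_{t,s}(y')=\phi_{t,s}(y)$.

We claim that these servers determine $Y_y(a,c)$ for every $c\in[\sigma]$. If $\Pi(a,c)=*$, this follows from (ii).

Otherwise let $s=\Pi(a,c)$. The parity $P(t,s,\phi_{t,s}(y))$ is known by (i), and $Y_y(a,c)$ is one of its terms. Consider any other term $Y_{y'}(a',c')$.

- If $(a',c')\ne(a,c)$, then $\Pi(a,c')=*$ by (1), so the term is known by (ii).
- If $(a',c')=(a,c)$, then $y'\ne y$ and $\phi_{t,s}(y')=\phi_{t,s}(y)$, so the term is known by (iii).

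Subtracting these terms proves the claim.

To serve the $i$-th object of group $y$, draw $(a_1,\dots,a_L)$ as in Definition 3. Independently, draw a uniform round $t$. Use the set

$$\mathbf R=R(y,a_1,t)\cup\dots\cup R(y,a_L,t).$$

Its servers determine $Y_y(a_1,c),\dots,Y_y(a_L,c)$ for every $c$. Rows $a_1,\dots,a_L$ of $E$ span $e_i$, so by (6) they determine every $X_y(i,c)$. Hence $\mathbf R$ is a recovery set for the whole object.

**Step 5: Choice of the functions.** For distinct groups $y,y'$ and a column $c$, let $M(y,y',c)$ count the pairs $(a,t)$ for which $\Pi(a,c)$ is a label $s$ with $\phi_{t,s}(y)=\phi_{t,s}(y')$.

Choose all values of all the functions independently and uniformly. The labels in column $c$ are distinct. So $M(y,y',c)$ is a sum of at most $\ell w$ independent indicators, each with mean $1/B$. The Chernoff bound gives

$$\Pr\bigl[M(y,y',c)>2\ell w/B\bigr]\le\exp\left(-\frac{\ell w}{3B}\right)\le k^{-2}.$$

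There are $\binom g2\sigma<k^2$ such events, because $(g-1)\sigma<k$ and $g\le k$. We can therefore fix the functions so that

$$M(y,y',c)\le2\ell w/B\qquad\text{for all }y\ne y'\text{ and all }c.\tag{8}$$

**Step 6: Load.** A parity server lies in $\mathbf R$ with probability $1/w\le1/\delta$.

Fix a data server $(y',c)$. For each $m\in[L]$, the pair $(a_m,t)$ is uniform on $[\ell]\times[w]$. The server enters $R(y,a_m,t)$ through (ii) with probability at most $1/(2\delta L)$. By (8), it enters through (iii) with probability at most $2/B$. Hence

$$\Pr[(y',c)\in\mathbf R]\le L\left(\frac1{2\delta L}+\frac2B\right)\le\frac1\delta.$$

By Lemma 1, the scheme has service rate $\delta$. ∎

The simplest choice of the two ingredients gives the benchmarks.

**Corollary 1.** *For fixed $\delta>2$, the least redundancy of an $\mathbb F_q$-linear scheme with service rate $\delta$ is $\Theta(\log k)$. The same holds for systematic schemes over $\mathbb F^b$. The constants depend only on $\delta$.*

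*Proof.* The lower bounds are Part 1 of Theorem 1 with $b=1$, and Part 2. For the upper bound, apply Theorem 2 with $\sigma=1$, $\mathbb K=\mathbb F$, the matrix $(1)$, and an array consisting of one labelled cell. This gives a systematic scheme with $r\le80\delta^2(2+15\ln k)$. ∎

### C. Optimal Redundancy for a Fixed Alphabet

The next theorem shows that the bound in Part 1 of Theorem 1 has the right order over every field.

**Theorem 3.** *Let $\delta>2$, let $\mathbb F$ be a finite field, and let $q=|\mathbb F|^b$. If $k\ge e^q$, then*

$$c_1\,\frac{\ln k}{b}\le r_{\mathbb F}(k,b,\delta)\le c_3\,\delta^3\,\frac{\ln k}{b},$$

*where $c_1>0$ depends only on $\delta$, and $c_3$ is an absolute constant.*

*Proof.* The lower bound is in Theorem 1. For the upper bound we use Theorem 2 with $\sigma=b\le k$ and $\mathbb K=\mathbb F$.

Let the rows of $E$ be all vectors of $\mathbb F^b$, so that $E$ is the Hadamard code and $\ell_1=q$. If $a$ is uniform, then so is $a+e_i$, and these two rows span $e_i$. Thus $E$ is $2$-smooth.

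The array is that of Maddah-Ali and Niesen [17]. Put $v=\lfloor b/(8\delta)\rfloor$, and index the rows by the $v$-subsets $a$ of $[b]$. Cell $(a,c)$ is a star if $c\in a$, and has label $a\cup\{c\}$ otherwise. If distinct cells $(a,c)$ and $(a',c')$ share a label, then $c\ne c'$, so $c'\in a$ and $c\in a'$. This is (1).

The star density is $v/b\le1/(8\delta)$. There are $\ell_2=\binom bv\le q$ rows, and the number of labels is

$$\binom b{v+1}=\frac{b-v}{v+1}\,\ell_2\le8\delta\,\ell_2.$$

Now (5), with $L=2$ and $\gamma=8\delta$, gives

$$r_{\mathbb F}(k,b,\delta)\le\frac{2560\,\delta^3(q+15\ln k)}{b}.$$

The result follows because $q\le\ln k$. ∎

**Remark 2.** Take $\mathbb F=\mathbb F_2$ and $k\ge e^q$. Theorem 3 gives service rate $\delta$ with redundancy $O(\delta^3\log_q k)$. This is within a factor independent of $q$ and $k$ of the $q$-ary Hamming code, whose systematic encoding has rate $2+1/(q-1)$. By Corollary 1, every $\mathbb F_q$-linear scheme with rate $\delta$ needs $\Omega_\delta(\log q)$ times as many redundant servers.

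### D. Sublogarithmic Redundancy

Both ingredients of Theorem 3 have exponentially many rows, which is why $k$ must be so large. To allow $b$ to be as large as $\log k$, we replace them by ingredients with $\sigma^{1+o(1)}$ rows. The first is the standard Reed–Muller smooth code (see [22]).

**Lemma 4.** *Fix $\mathbb F$. For all large $\sigma$ there is an $L$-smooth $\ell_1\times\sigma$ matrix over an extension of $\mathbb F$ of degree $\nu$, with*

$$L,\ \nu\le\exp\bigl(O(\sqrt{\ln\sigma})\bigr),\qquad \ell_1\le\sigma\exp\bigl(O(\sqrt{\ln\sigma}\,\ln\ln\sigma)\bigr).$$

*The constants may depend on $|\mathbb F|$.*

*Proof.* Put $m=\lceil\sqrt{\ln\sigma}\rceil$, $\theta=\lceil\sigma^{1/m}\rceil$ and $L=m\theta$. Let $\mathbb K$ be the smallest extension of $\mathbb F$ with more than $L$ elements. Then $|\mathbb K|\le|\mathbb F|L$ and $\nu\le1+\log_2L$. Choose $H\subseteq\mathbb K$ of size $\theta$, and distinct points $p_1,\dots,p_\sigma\in H^m$.

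For $x\in\mathbb K^\sigma$, let $F_x$ be the polynomial of degree less than $\theta$ in each of $m$ variables that equals $x_i$ at $p_i$ and vanishes on the rest of $H^m$. Let $E$ be the matrix of the linear map $x\mapsto(F_x(a))_{a\in\mathbb K^m}$.

Fix distinct nonzero elements $\zeta_1,\dots,\zeta_L\in\mathbb K$. For uniform $z\in\mathbb K^m$, each point $p_i+\zeta_jz$ is uniform. The polynomial $\zeta\mapsto F_x(p_i+\zeta z)$ has degree less than $L$. By interpolation, its value $x_i$ at $0$ is a fixed linear combination of its values at $\zeta_1,\dots,\zeta_L$. Hence $E$ is $L$-smooth.

Finally, $\theta\le2\sigma^{1/m}$ gives $L\le2m\,e^{\sqrt{\ln\sigma}}$ and $\ell_1=|\mathbb K|^m\le(2m|\mathbb F|)^m\sigma$. ∎

The second ingredient is a bipartite form of the geometric construction of Alon, Moitra and Sudakov [19], which builds on work of Fox and Loh [23]. We include a proof for the parameters that we need.

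**Lemma 5.** *Let $C\ge2$ and $d\ge1$ be integers, and let $\sigma\le C^d/2$. There is a $C^d\times\sigma$ delivery array with at most $10^dC^d$ labels and star density at most $4\exp(-d/(2C^4))$.*

*Proof.* The number of $z\in\mathbb Z^d$ with $\|z\|^2\le d$ is at most

$$\sum_{z\in\mathbb Z^d}e^{d-\|z\|^2}=\Bigl(e\sum_{t\in\mathbb Z}e^{-t^2}\Bigr)^d<5^d.$$

Greedy colouring therefore gives a map $\chi:[C]^d\to[5^d]$ under which distinct points of the same colour have squared distance greater than $d$.

Begin with rows and columns both indexed by $[C]^d$. Let $\mu$ be the mean of $\|a-c\|^2$ for independent uniform $a$ and $c$. Define

$$
\Pi(a,c)=\begin{cases}(a+c,\ \chi(a))&\text{if }\bigl|\|a-c\|^2-\mu\bigr|\le d/2,\\ *&\text{otherwise.}\end{cases}
$$

There are at most $(2C)^d5^d$ labels.

Suppose that distinct cells $(a,c)$ and $(a',c')$ share a label. Then $a+c=a'+c'$ and $a\ne a'$, so $\|a-a'\|^2>d$. Moreover,

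$$a-c'=a'-c=\frac{(a-c)+(a'-c')}2,\qquad a-a'=\frac{(a-c)-(a'-c')}2.$$

By the parallelogram law,

$$\|a-c'\|^2=\|a'-c\|^2=\frac{\|a-c\|^2+\|a'-c'\|^2}{2}-\|a-a'\|^2<\mu-\frac d2.$$

Both $(a,c')$ and $(a',c)$ are therefore stars, which proves (1).

For uniform $a$ and $c$, the quantity $\|a-c\|^2$ is a sum of $d$ independent variables with values in $[0,C^2]$. By Hoeffding's inequality, the fraction of stars in the whole array is at most $2\exp(-d/(2C^4))$. By Markov's inequality, at least half of the columns have at most twice this fraction. Keep $\sigma$ of those columns. ∎

**Theorem 4.** *Fix $\delta>2$ and a finite field $\mathbb F$. There are constants $c_4$ and $\sigma_0$, depending only on $\delta$ and $|\mathbb F|$, such that for every integer $\sigma$ with $\sigma_0\le\sigma\le\min\{b,k\}$,*

$$r_{\mathbb F}(k,b,\delta)\le\sigma^{c_4/\ln\ln\sigma}\left(1+\frac{\ln k}{\sigma}\right).$$

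*Proof.* Take the smooth matrix of Lemma 4. Take the array of Lemma 5 with

$$C=\lfloor(\ln\sigma)^{1/10}\rfloor,\qquad d=\left\lceil\frac{\ln(2\sigma)}{\ln C}\right\rceil.$$

For large $\sigma$ we have $C\ge2$ and $2\sigma\le\ell_2=C^d\le2C\sigma$. We may take $\gamma=10^d=\sigma^{O(1/\ln\ln\sigma)}$. Furthermore,

$$\frac d{2C^4}\ge\frac{5(\ln\sigma)^{3/5}}{\ln\ln\sigma},\qquad\text{while}\qquad \ln L=O(\sqrt{\ln\sigma}).$$

So the star density is at most $1/(4\delta L)$ for large $\sigma$, and Theorem 2 applies. Each of $\nu$, $\gamma$, $L$, $\ell_1/\sigma$ and $\ell_2/\sigma$ is at most $\sigma^{O(1/\ln\ln\sigma)}$. Substituting in (5) completes the proof. ∎

**Corollary 2.** *Fix $\delta>2$, let $q=2^b$, and write $r=r_{\mathbb F_2}(k,b,\delta)$.*

1. *If $q\le k$ and $b$ is sufficiently large in terms of $\delta$, then*
$$\log_q k\le r\le b^{O(1/\ln\ln b)}\log_q k.$$
2. *If $q\ge k$ and $k$ is sufficiently large in terms of $\delta$, then*
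$$\tfrac12\log^*k-O(1)\le r\le(\ln k)^{O(1/\ln\ln\ln k)}.$$

*The constants depend only on $\delta$.*

*Proof.* The lower bounds are Lemma 2 and Part 3 of Theorem 1. For the first upper bound, take $\sigma=b$ in Theorem 4 and use $1+(\ln k)/b\le2\log_qk$. For the second, take $\sigma=\lceil\ln k\rceil$, which is at most $\min\{b,k\}$. ∎

Thus, for objects of at least $\log_2k$ bits, any fixed service rate is achievable on $k+(\log k)^{o(1)}$ servers. Every $\mathbb F_q$-linear scheme with a fixed rate above $2$ needs $k+\Omega(\log k)$ servers.

## IV. Conclusion

For a fixed service rate $\delta>2$, a large alphabet does not reduce the order of the redundancy of $\mathbb F_q$-linear schemes or of systematic additive schemes. It does for non-systematic additive schemes. Over an alphabet of size $q=p^b$, their least redundancy is $\Theta((\log k)/b)$ once $k\ge e^q$. In characteristic two, they come within a factor $b^{o(1)}$ of the sphere-packing bound throughout the range $q\le k$.

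Several questions remain open. For unrestricted alphabets, we have located the least redundancy of additive schemes only between $\frac12\log^*k-O(1)$ and $(\log k)^{o(1)}$. The lower bound uses linearity over a subfield, and we do not know whether arbitrary nonlinear encoders can reach a fixed rate above $2$ with bounded redundancy. We have also not determined the dependence on $\delta$. Finally, the constants in our constructions are large and the hash functions are chosen at random, so explicit schemes of practical size would be of interest.
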